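# A universal task order for multi-level coordinated checkpointing of general workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study workflows with an arbitrary dependence graph, whose tasks run one at a time under silent errors and $k$ levels of fail-stop errors, all with Poisson arrivals. Checkpoints are coordinated and error-free, their cost is affine in the data size, and they are either all full or all incremental. We assume that a recovery costs no more than a checkpoint, and that the Young/Daly overhead and the expected number of errors per task are below a fixed constant. We prove that every workflow then has a single task order whose expected resilience overhead is within an absolute constant of the optimum on all such platforms, whatever their number of levels, error rates and costs. In randomized polynomial time, we compute an order with ratio $O(\log^{1/4}n\sqrt{\log\log n})$ for full checkpoints and $O(\log n\log\log n)$ for incremental ones, where $n$ is the number of tasks. A constant ratio in polynomial time is excluded by the Small Set Expansion hypothesis in the first case. In the second case, the problem is at least as hard to approximate as feedback arc set.

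**Keywords:** Multi-level checkpointing, Fail-stop errors, Silent errors, General workflows, Linearization, Approximation algorithm

## 1. Introduction

Multi-level checkpointing protects an application against several kinds of errors, using cheap checkpoints for the frequent ones and expensive checkpoints for the rare ones [1, 2]. Benoit, Cavelan, Robert and Sun [3] combined this technique with silent error detection for a linear chain of tasks. They ended by asking for heuristics that handle general workflows, and observed that the question is difficult even when every task occupies the whole platform.

The new difficulty is the order of the tasks. It determines which data are live at each instant, and hence what each checkpoint costs. A poor order can multiply the overhead by $\Omega(n)$. Moreover, the levels have different needs. A low level needs many well-spaced instants with little live data, while a high level needs a few instants with even less. One order has to serve all of them.

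We show that this conflict costs only a constant factor, and that the order can be chosen before the platform is known. We keep the error model of [3], and minimize the expected *overhead*, which is the expected makespan minus the error-free work. A ratio for the overhead implies the same ratio for the makespan. Our setting has three restrictions:

- Tasks run one at a time, and each checkpoint allows a restart from the point where it was taken.
- All levels use the same *mode*, full or incremental, and reading data costs no more than writing it.
- The platform is *admissible*: its Young/Daly overhead is bounded, and tasks are short compared with the mean time between errors (condition (1) below).

In this setting, we obtain the following results.

**One order for all platforms.** For each workflow and mode, one topological order is within an absolute constant of the optimum on every admissible platform. The optimum may use any order, any checkpoints, and both partial and guaranteed verifications. Thus every workflow reduces to one linear chain, up to a constant factor.

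**Approximation algorithms.** An order with ratio $O(\log^{1/4}n\sqrt{\log\log n})$ in full mode, or $O(\log n\log\log n)$ in incremental mode, can be computed in randomized polynomial time. The ratios do not depend on $k$. We know of no earlier approximation guarantee on the overhead of general workflows, even with one level.

**Hardness.** Under the Small Set Expansion hypothesis, no polynomial-time algorithm has a constant ratio in full mode. In incremental mode, any ratio carries over to feedback arc set.

Section 2 gives the model and reduces the expected overhead to a combinatorial cost. Section 3 constructs the universal order, and Section 4 gives the algorithms. Section 5 proves hardness. Earlier work is discussed in Section 6, and open questions in Section 7.

## 2. Multi-level checkpointing for general workflows

Section 2.1 describes the model. Section 2.2 shows that three simple quantities determine the expected overhead up to a constant factor.

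### 2.1. Model

**Workflow.** A workflow is a directed acyclic graph $(\mathcal T,E)$ with $n$ tasks. Task $v$ has weight $w_v\ge0$, and edge $e$ carries data of size $c_e\ge0$. We write $w(U)=\sum_{v\in U}w_v$ and $W=w(\mathcal T)>0$. A *state* is a set $S$ of tasks closed under predecessors. The edges leaving $S$ are *live*, and $m(S)$ is their total size. Every state fits in a memory of size $M$, that is, $m(S)\le M$.

**Layerings.** A *layering* $P=(L_1,\dots,L_N)$ is an ordered partition of $\mathcal T$ in which no edge goes to an earlier layer. Its *boundaries* are the states $L_1\cup\dots\cup L_i$. We set $N(P)=N$ and $Q(P)=\sum_iw(L_i)^2$, so that $N(P)Q(P)\ge W^2$. The *volume* of $P$ is

$$V(P)=\begin{cases}\sum_i m(L_1\cup\dots\cup L_i)&\text{in full mode,}\\ \text{the total size of the edges joining different layers}&\text{in incremental mode.}\end{cases}$$

A *coarsening* deletes some boundaries other than the last. It cannot increase $N$ or $V$, and cannot decrease $Q$.

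**Schedules.** A schedule has a topological order and layerings $P^0,\dots,P^k$ whose layers are intervals of that order. Each $P^{\ell+1}$ is a coarsening of $P^\ell$.

A level-$\ell$ step is performed at every boundary of $P^\ell$. It costs $a_\ell+b_\ell x$, where $a_\ell,b_\ell\ge0$ and $x$ is the size of the data processed. In full mode these are all the live data. In incremental mode they are the live data produced in the layer that has just ended. One pass through the level-$\ell$ steps therefore costs $a_\ell N(P^\ell)+b_\ell V(P^\ell)$.

A level-$\ell$ checkpoint consists of steps $0,\dots,\ell$. Step $0$ is a guaranteed verification followed by a memory checkpoint. A task that is not checkpointed may be followed by a partial or guaranteed verification, of arbitrary cost and recall.

**Errors.** Errors strike only during computation, following independent Poisson processes. Silent errors, which we call level $0$, have rate $\lambda_0$. Fail-stop errors of level $\ell\ge1$ have rate $\lambda_\ell$. A level-$\ell$ error causes a rollback to the start of the current layer of $P^\ell$. The rollback is immediate if $\ell\ge1$, and occurs upon detection if $\ell=0$.

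**Recoveries.** Restarting from scratch is free. In full mode, recovering from a checkpoint costs at most the total cost of that checkpoint. In incremental mode, it costs at most the sum of the fixed costs $a_i$ of that checkpoint. The lost data of an edge $e$ are then read back when their consumer is about to start, for at most the sum of $b_ic_e$ over the levels $i$ that saved them.

**Objective.** The overhead of a schedule is its expected makespan minus $W$, and OPT is the minimum overhead. The uniform costs of [3] correspond to $b_\ell=0$.

Let $C_\ell=\sum_{i\le\ell}(a_i+b_iM)$ and $w_{\max}=\max_vw_v$. The platform is *admissible* if

$$\sum_{\ell=0}^k\sqrt{\lambda_\ell C_\ell}+w_{\max}\sum_{\ell=0}^k\lambda_\ell\le\frac12.\tag{1}$$

Up to a factor $\sqrt2$, the first sum is the multi-level Young/Daly expression [4] for checkpoint costs $C_\ell$. It is below $0.1$ for all five platforms simulated in [3]. For those costs and rates, (1) holds whenever no task is longer than $40\%$ of the mean time between errors.

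### 2.2. From expected overhead to layerings

Define the *cost* of a schedule as

$$\Gamma=\sum_{\ell=0}^k\Big(a_\ell N(P^\ell)+b_\ell V(P^\ell)+\lambda_\ell Q(P^\ell)\Big).$$

**Theorem 1.** *A schedule of cost $\Gamma$ has overhead at least $\Gamma/4$. On an admissible platform, it can be converted in time $O((k+1)n)$ into a schedule with the same task order and overhead at most $6\Gamma$.*

The theorem concerns exact expectations, including errors during re-executions. We prove the two bounds in turn.

#### 2.2.1. Lower bound

Each checkpoint is taken at least once, which accounts for the terms in $N$ and $V$. It remains to bound the discarded work.

For a point $x\in[0,W]$ of the work, let $g_\ell(x)$ be the work between the start of its layer in $P^\ell$ and $x$. Then $\int_0^Wg_\ell=Q(P^\ell)/2$. A level-$\ell$ fail-stop error at $x$ discards $g_\ell(x)$ units of work, and different errors discard disjoint parts of the execution. Every point is executed at least once, with errors arriving at rate $\lambda_\ell$. So the expected discarded work is at least $\sum_{\ell\ge1}\lambda_\ell Q(P^\ell)/2$.

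Now count only the silent errors that strike an uncorrupted state. At most one occurs between consecutive rollbacks, and no checkpoint succeeds between it and the next rollback. If it strikes at $x$, that rollback discards at least $g_0(x)$ units. Every point is executed at least once in an uncorrupted state, so the expected discarded work is also at least $\lambda_0Q(P^0)/2$. Averaging the two bounds proves the claim.

#### 2.2.2. Upper bound

Remove the additional verifications. For each $\ell$ with $\lambda_\ell>0$, let $T_\ell=\sqrt{C_\ell/\lambda_\ell}$ and scan every original layer of $P^\ell$. Insert a level-$\ell$ checkpoint after a task whenever the work since the previous insertion, or since the start of the layer, exceeds $T_\ell$.

If a layer of weight $s$ receives $j$ insertions, then $jT_\ell\le s$. Their cost is at most $jC_\ell\le\lambda_\ell(jT_\ell)^2\le\lambda_\ell s^2$. Hence one pass through all the checkpoints of the new schedule costs at most $\Gamma$.

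Let $L_\ell(v)$ be the new level-$\ell$ layer containing $v$, and put $\eta_v=\sum_\ell\lambda_\ell w(L_\ell(v))$. We have $w(L_\ell(v))\le T_\ell+w_{\max}$ whenever $\lambda_\ell>0$, so (1) gives $\eta_v\le1/2$. Insertions do not increase $Q$, so $\sum_vw_v\eta_v\le\Gamma$.

Let $X_v$ be the expected number of times that $v$ is started, and let $X=\max_vX_v$. This number is finite, because after any rollback the execution ends without a further error with probability at least $\exp(-W\sum_\ell\lambda_\ell)$.

Each restart of $v$ is caused by a distinct error, of some level $\ell$, that struck $L_\ell(v)$. The expected number of level-$\ell$ errors in a layer $L$ is at most $\lambda_\ell w(L)X$. Therefore $X_v\le1+\eta_vX$. This gives $X\le2$, and then $X_v-1\le2\eta_v$. The overhead has three parts:

- Re-executed work takes at most $\sum_vw_v(X_v-1)\le2\Gamma$.
- Each checkpoint is attempted at most twice in expectation, for a total of at most $2\Gamma$.
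- Each recovery from a checkpoint is followed by a start of the next task, and each read-back by a start of its consumer. Each thus occurs at most twice in expectation, for a total of at most $2\Gamma$. ∎

**Adaptive strategies.** The lower bound $\min\Gamma/4$ also holds for strategies that revise the order and the checkpoints after an error. Make recoveries free, and describe the execution by the list of actions that have not been rolled back. This is a finite Markov decision process in which every policy terminates, so some stationary deterministic policy is optimal [5]. A rollback returns to a prefix of the list, so that policy is a schedule. All our ratios therefore hold against adaptive strategies as well.

**The order matters.** Take $p$ disjoint edges $u_i\to v_i$ with unit weights and sizes. Use a single level with a tiny rate $\lambda$, and with $a=\lambda$ and $b=\lambda p^2$. Executing and checkpointing one pair at a time gives $\Gamma=5\lambda p$. If all the $u_i$ run first, every layering has $V\ge1$ or $Q=4p^2$, so $\Gamma\ge\lambda p^2$. By Theorem 1, the second order loses a factor $\Omega(n)$.

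## 3. One order for all platforms

**Theorem 2.** *For every workflow and each of the two modes, there is a topological order $\sigma$ with the following property. On every admissible platform, with any number of levels, some schedule that follows $\sigma$ has overhead at most $1536\cdot\mathrm{OPT}$.*

We have not optimized the constant. From now on, choose the time unit so that $W=1$. Every layering satisfies $\sum_vw_v^2\le Q\le1$. Put

$$J=\Big\lfloor\log_2\frac1{\sum_vw_v^2}\Big\rfloor\le\log_2n,\qquad V_i^*=\min\{V(P):Q(P)\le2^{-i}\}\quad(0\le i\le J).$$

Note that $V_0^*=0$. The layerings that attain these minima may follow unrelated orders. The main step is to merge them into one.

**Proposition 1.** *Let $\gamma\ge1$, and let $P_0,\dots,P_J$ be layerings with $Q(P_i)\le\gamma2^{-i}$. One can compute in polynomial time a topological order $\sigma$ and layerings $H_0,\dots,H_J$ into intervals of $\sigma$, each a coarsening of the next, such that*

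$$N(H_i)\le2^{i+1},\qquad Q(H_i)\le6\gamma\,2^{-i},\qquad V(H_i)\le64\gamma\,V(P_i).$$

Sections 3.1 to 3.3 prove the proposition, and Section 3.4 deduces the theorem. In statements about running time, we neglect as usual the arbitrarily small errors made in evaluating elementary functions and solving semidefinite programs.

### 3.1. Removing boundaries

**Lemma 1.** *In full mode, every layering $P$ has a coarsening $P'$ with $Q(P')\le2Q(P)$ and $V(P')\le V(P)/2$.*

*Proof.* Keep the last boundary, which has no live data. Keep also the even-numbered or the odd-numbered boundaries, whichever have less live data in total. Each new layer merges at most two old ones. ∎

The second lemma uses systematic sampling to keep boundaries at a spacing that grows with the square root of their price.

**Lemma 2.** *Let $R$ be a layering in which the boundary after each layer $B$ has a price $\beta_B\ge0$. Let $Z=\sum_Bw(B)\sqrt{\beta_B}$, and let $1/q$ be a positive integer. One can compute in polynomial time a coarsening $F$ of $R$ with $N(F)\le1+1/q$ and $Q(F)\le2Q(R)+4q$, whose boundaries other than the last have total price at most $Z^2/q$.*

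*Proof.* Write $s_B=w(B)$. Put $r_B=q(1+\sqrt{\beta_B}/Z)$, or $r_B=q$ if $Z=0$. Let $p_B=s_B/(s_B+r_B)<1$. Then

$$\sum_Bp_B\le\frac1q,\qquad\sum_Bp_B\beta_B\le\frac{Z^2}q,\qquad\sum_Bs_B(s_B+r_B)\le Q(R)+2q.$$

Lay half-open intervals of lengths $p_B$ end to end, in the order of $R$. Draw $\xi$ uniformly in $[0,1)$ and mark the points of $\xi+\mathbb Z$. Keep the boundary after $B$ if its interval contains a mark, and always keep the last boundary.

At most $1/q$ intervals are marked. A new layer $L$ consists of a run of unmarked intervals, of total length below $1$, and at most one more interval. By Cauchy–Schwarz,

$$w(L)^2\le\Big(\sum_{B\subseteq L}p_B\Big)\sum_{B\subseteq L}s_B(s_B+r_B)\le2\sum_{B\subseteq L}s_B(s_B+r_B).$$

So the bounds on $N$ and $Q$ hold for every $\xi$. The expected price of the marked boundaries is $\sum_Bp_B\beta_B\le Z^2/q$. There are $O(n)$ distinct outcomes, and we take the cheapest. ∎

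### 3.2. Building the order

Let $x_i=V(P_i)/2^i$ in full mode, and $x_i=V(P_i)$ in incremental mode. We first make this sequence nondecreasing. For $i=J-1,\dots,0$, if $x_i>x_{i+1}$, replace $P_i$ by the coarsening of $P_{i+1}$ given by Lemma 1 (full mode) or by $P_{i+1}$ itself (incremental mode). This decreases $V(P_i)$ and preserves $Q(P_i)\le\gamma2^{-i}$.

Next we select some indices, called *anchors*. The index $J$ is an anchor. If $j$ is an anchor, so is the largest $j'<j$ with $x_{j'}<x_j/4$, when it exists. For each $i$, let $i^+$ be the smallest anchor that is at least $i$, and let $\mathcal A_i$ be the set of anchors up to $i^+$. By construction,

$$\text{the values }x_j\ (j\in\mathcal A_i)\text{, from the largest down, are at most }4x_i,\ x_i,\ x_i/4,\ \dots\tag{2}$$

Label each task $v$ with the vector $(y_j(v))_j$, where $j$ runs through the anchors in increasing order and $y_j(v)$ is the index of the layer of $v$ in $P_j$. The order $\sigma$ sorts the labels lexicographically, and breaks ties by a fixed topological order. No coordinate decreases along an edge, so $\sigma$ is topological.

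Let $R_i$ be the layering of $\sigma$ that groups the tasks whose labels agree on $\mathcal A_i$. Each of its layers lies inside a layer of $P_{i^+}$, so $Q(R_i)\le\gamma2^{-i}$.

### 3.3. Placing the boundaries

We apply Lemma 2 to $R_i$ with $q=2^{-i}$, and call the result $F_i$. The prices depend on the mode.

**Incremental mode.** Take all prices to be zero. An edge that joins different layers of $R_i$ joins different layers of some $P_j$ with $j\in\mathcal A_i$. By (2),

$$V(R_i)\le\tfrac{16}3V(P_i).\tag{3}$$

**Full mode.** For a layer $L$ of $P_j$, let $\beta_j(L)$ be the sum of the values of $m$ just before and just after $L$ in $P_j$. Then $\sum_L\beta_j(L)\le2V(P_j)$. For a layer $B$ of $R_i$, let $L_j(B)$ be the layer of $P_j$ containing it, and set

$$\beta_B=\sum_{j\in\mathcal A_i}\beta_j(L_j(B)).$$

This price bounds the live data at the boundary after $B$. Indeed, let $(u,v)$ be live there. Restricted to $\mathcal A_i$, the labels satisfy $y(u)\le y(B)<y(v)$ lexicographically. At the first coordinate $j$ where the three labels are not all equal, we have $y_j(u)\le y_j(B)\le y_j(v)$, with at least one strict inequality. So the edge is live in $P_j$ just before or just after $L_j(B)$.

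Using subadditivity of the square root, then Cauchy–Schwarz, and then (2), we obtain

$$Z\le\sum_{j\in\mathcal A_i}\sum_{L\in P_j}w(L)\sqrt{\beta_j(L)}\le\sum_{j\in\mathcal A_i}\sqrt{2Q(P_j)V(P_j)}\le\sum_{j\in\mathcal A_i}\sqrt{2\gamma x_j}\le4\sqrt{2\gamma x_i}.$$

Lemma 2 now gives

$$V(F_i)\le2^iZ^2\le32\gamma\,2^ix_i.\tag{4}$$

**Nesting.** In both modes, let $H_i$ have all the boundaries of $F_0,\dots,F_i$. These are prefixes of $\sigma$. We have

$$N(H_i)\le1+\sum_{j\le i}2^j=2^{i+1},\qquad Q(H_i)\le Q(F_i)\le(2\gamma+4)2^{-i}\le6\gamma2^{-i}.$$

In incremental mode, $H_i$ is a coarsening of $R_i$, so (3) bounds its volume. In full mode, summing (4) and using $x_j\le x_i$ for $j\le i$ gives $V(H_i)\le64\gamma2^ix_i=64\gamma V(P_i)$. This proves Proposition 1. ∎

### 3.4. Placing checkpoints at level $\ell$

Apply Proposition 1 with $\gamma=1$ to layerings that attain $V_0^*,\dots,V_J^*$. The platform plays no part in this step.

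Now fix an admissible platform and a schedule $P^0,\dots,P^k$ of minimum cost $\Gamma^*$. Define

$$i_\ell=\big\lfloor\log_2\big(1/Q(P^\ell)\big)\big\rfloor.\tag{5}$$

Then $J\ge i_0\ge\dots\ge i_k\ge0$, so $H_{i_0},\dots,H_{i_k}$ form a schedule that follows $\sigma$. Also $2^{i_\ell}\le1/Q(P^\ell)\le N(P^\ell)$, $2^{-i_\ell}\le2Q(P^\ell)$, and $V^*_{i_\ell}\le V(P^\ell)$. Hence

$$N(H_{i_\ell})\le2N(P^\ell),\qquad Q(H_{i_\ell})\le12Q(P^\ell),\qquad V(H_{i_\ell})\le64V(P^\ell).$$

The new schedule costs at most $64\Gamma^*$. Theorem 1 converts it into one with overhead at most $384\Gamma^*\le1536\cdot\mathrm{OPT}$. This proves Theorem 2. ∎

## 4. Computing the order in polynomial time

**Theorem 3.** *A randomized polynomial-time algorithm, given only the workflow and the mode, computes an order $\sigma$ and layerings $H_0,\dots,H_J$ that have the following property with high probability. For every admissible platform, they yield in time $O((k+1)n)$ a schedule that follows $\sigma$ and has overhead at most*

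- *$O(\log^{1/4}n\sqrt{\log\log n})\cdot\mathrm{OPT}$ in full mode;*
- *$O(\log n\log\log n)\cdot\mathrm{OPT}$ in incremental mode.*

For each $i$, with $q=2^{-i}$, we compute a layering $P_i$ such that

$$Q(P_i)\le16q,\qquad V(P_i)\le K\,V_i^*.\tag{6}$$

Section 4.1 achieves $K=O(\sqrt{\log n}\log\log n)$ in full mode. Section 4.2 achieves $K=O(\log n\log\log n)$ in incremental mode. Section 4.3 completes the proof.

### 4.1. With full checkpoints

The rounding follows the scheme used for linear arrangement in [6–8]. That scheme needs a measure with respect to which the tasks are evenly spread. Here the layers of an optimal solution may have very different weights, so no such measure is known in advance. We let the relaxation choose it.

#### 4.1.1. The relaxation

Let $\mathcal T^+$ be the set of tasks of positive weight. The variables are:

- a vector $z_v$ and a real number $h_v$ for each task;
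- a real number $t_v$ for each $v\in\mathcal T^+$;
- symmetric matrices $Y^1,\dots,Y^n$ indexed by $\mathcal T^+$.

Write $D(u,v)=\|z_u-z_v\|^2$. We minimize $\Phi=\sum_{(u,v)\in E}c_{uv}(h_v-h_u)$ subject to:

(a) $D$ satisfies the triangle inequality, and $D(u,v)\le h_v-h_u$ for every edge $(u,v)$;

(b) for $\rho=1,\dots,n$, we have $Y^\rho_{uv}\ge1-D(u,v)/\rho$ for all $u,v\in\mathcal T^+$, and $\rho\,\mathrm{diag}(t)-Y^\rho$ is positive semidefinite;

(c) $\sum_vw_v^2t_v\le q$.

This is a semidefinite program of polynomial size.

**Lemma 3.** *Its optimum is at most $V_i^*$.*

*Proof.* Take a layering $P$ with $Q(P)\le q$. Let $h_v$ be the index of the layer $L(v)$ containing $v$, and let $z_v$ consist of $h_v$ ones followed by zeros. Then $D(u,v)=|h_u-h_v|$, so (a) holds and $\Phi=V(P)$.

Put $t_v=w(L(v))/w_v$. The sum in (c) equals $Q(P)$, and $\sum1/t_v\le1$ over each layer.

Group consecutive layers $\rho$ at a time, with a uniformly random offset. Let $Y^\rho_{uv}$ be the probability that $u$ and $v$ share a group, which is $\max(0,1-D(u,v)/\rho)$. For any group $G$ and real vector $x$, Cauchy–Schwarz gives $(\sum_{v\in G}x_v)^2\le\rho\sum_{v\in G}t_vx_v^2$. Summing over groups and averaging over offsets proves (b). ∎

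Fix an optimal solution. By (b) with $\rho=1$, we have $t_v\ge1$. Define the *mass* $\mu_v=\lceil n/t_v\rceil/n\le1$ for $v\in\mathcal T^+$, and $\mu_v=0$ otherwise. Then

$$\sum_{v\in\mathcal T^+}\frac{w_v^2}{\mu_v}\le q.\tag{7}$$

Moreover, for $\rho=1,\dots,n$,

$$\text{every set }U\text{ of }D\text{-diameter at most }\rho/2\text{ has }\mu(U)\le2\rho+1.\tag{8}$$

To see this, let $x_v=1/t_v$ on $U\cap\mathcal T^+$, and $x_v=0$ elsewhere. By (b), $\frac12(\sum x_v)^2\le x^{\mathsf T}Y^\rho x\le\rho\sum x_v$. Hence $\sum x_v\le2\rho$, and rounding up adds at most $1$.

#### 4.1.2. Finding many balanced cuts

We use the structure theorem of Arora, Rao and Vazirani [9, Theorem 1].

> For every $c>0$ there are $c',c''>0$ with the following property. Suppose that the squared distances among $p$ unit vectors satisfy the triangle inequality and have average at least $c$. Then a randomized polynomial-time algorithm finds two sets of at least $c'p$ vectors each, such that every squared distance between the two sets is at least $c''/\sqrt{\log p}$.

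**Lemma 4.** *There are a constant $\varepsilon>0$ and a number $\delta=\Theta(1/\sqrt{\log n})$ such that, for every $U$ with $\mu(U)\ge6$, one can find $\psi:U\to\mathbb R$ and $\alpha<\omega$ satisfying:*

1. *$0\le\psi(v)-\psi(u)\le h_v-h_u$ for every edge $(u,v)$ inside $U$;*
2. *$\omega-\alpha\ge\delta\mu(U)/2$;*
3. *the sets $\{\psi\le\alpha\}$ and $\{\psi\ge\omega\}$ each have mass at least $\varepsilon\mu(U)$.*

*Proof.* Let $\rho=\lfloor\mu(U)/6\rfloor\ge\mu(U)/12$. By (8), every ball of radius $\rho/4$ has mass at most $3\rho\le\mu(U)/2$. Thus two independent $\mu$-random tasks of $U$ are at distance more than $\mu(U)/48$ with probability at least $1/2$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $g_v$ with

$$\|g_u-g_v\|^2=2\big(1-e^{-D(u,v)/\mu(U)}\big)\le2D(u,v)/\mu(U).$$

These squared distances satisfy the triangle inequality, because $1-e^{-x}$ is increasing, concave and zero at $0$. Take $n\mu_v$ copies of each $g_v$, at most $n^2$ vectors in all. Their average squared distance is at least $1-e^{-1/48}$. For suitable $\varepsilon$ and $\delta$, the structure theorem gives sets $A,A'\subseteq U$, each of mass at least $4\varepsilon\mu(U)$, with $D(A,A')\ge\delta\mu(U)$.

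Define $\psi^\pm(v)=\frac12(h_v\pm D(v,A))$. By (a), both functions satisfy property 1. For each sign, choose $\alpha^\pm$ as small as possible and $\omega^\pm$ as large as possible subject to property 3. The tasks with $\psi^+\notin[\alpha^+,\omega^+]$ or $\psi^-\notin[\alpha^-,\omega^-]$ have total mass less than $4\varepsilon\mu(U)$. So some $u\in A$ and some $v\in A'$ lie outside this exceptional set. Since $\psi^+-\psi^-=D(\cdot,A)$,

$$\delta\mu(U)\le D(v,A)-D(u,A)\le(\omega^+-\alpha^+)+(\omega^--\alpha^-).$$

One of the two signs therefore satisfies property 2. ∎

#### 4.1.3. Cutting recursively

Let $\Phi(U)$ be the part of $\Phi$ contributed by the edges inside $U$. We build an ordered tree of sets with root $\mathcal T$. A set of mass less than $6$ is a leaf.

For any other set $U$, apply Lemma 4. For $\tau\in[\alpha,\omega)$, let $f(\tau)$ be the total size of the edges $(u,v)$ inside $U$ with $\psi(u)\le\tau<\psi(v)$. Property 1 gives $\int f\le\Phi(U)$. We choose a nonempty set $\Theta$ of thresholds and a number $f_U$ such that $f\le f_U$ on $\Theta$. The children of $U$ are the nonempty parts obtained by cutting at all thresholds of $\Theta$, ordered by $\psi$.

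**Case 1: some $\tau$ has $f(\tau)\le\Phi(U)/(\mu(U)\log n)$.** Take $\Theta=\{\tau\}$ and $f_U=f(\tau)$. Then

$$f_U\,\mu(U)\le\Phi(U)/\log n.\tag{9}$$

**Case 2: there is no such $\tau$.** By property 2 and Markov's inequality, $f\le4\Phi(U)/(\delta\mu(U))$ on a set of thresholds of length at least $\delta\mu(U)/4$. On this set, the values of $f$ are within a factor $4\log n/\delta$ of each other. They fall into $\kappa=O(\log\log n)$ dyadic ranges. So there are a number $f_U$ and a set $\Theta$ of length at least $\delta\mu(U)/(4\kappa)$ on which $f_U/2<f\le f_U$.

Any edge that contributes to $\int_\Theta f$ joins different children, and it contributes at most $c_{uv}(h_v-h_u)$. Hence

$$f_U\,\mu(U)\le\frac{8\kappa}\delta\int_\Theta f\le\frac{8\kappa}\delta\Big(\Phi(U)-\sum_{U'\text{ child of }U}\Phi(U')\Big).\tag{10}$$

In both cases, property 3 shows that each child has mass at most $(1-\varepsilon)\mu(U)$. Since $\mu(\mathcal T)\le n$, the tree has depth $O(\log n)$. Sets at the same depth are disjoint, so the bounds (9) sum to $O(\Phi)$. The bounds (10) telescope. Summing over all internal nodes gives

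$$2\sum_Uf_U\,\mu(U)\le K\Phi,\qquad K=O(\sqrt{\log n}\log\log n).\tag{11}$$

#### 4.1.4. Computing $P_i$

By property 1, the leaves form a layering $R$ when read from left to right. Give a leaf $B$ the price $\beta_B=2\sum_Uf_U$, where the sum runs over its proper ancestors.

This price bounds the live data after $B$. Indeed, for an edge $(u,v)$ live there, let $U$ be the lowest node containing $u$, $v$ and $B$. The edge lies inside $U$, and it crosses one of the at most two cuts of $U$ adjacent to the child containing $B$. Each of these cuts has size at most $f_U$.

Let $q_B=\sum_{v\in B\cap\mathcal T^+}w_v^2/\mu_v$. Cauchy–Schwarz gives $w(B)^2\le\mu(B)q_B$, and (7) gives $\sum_Bq_B\le q$. Therefore $Q(R)\le6q$. By (11),

$$Z^2=\Big(\sum_Bw(B)\sqrt{\beta_B}\Big)^2\le\Big(\sum_Bq_B\Big)\Big(\sum_B\mu(B)\beta_B\Big)\le qK\Phi.$$

Lemma 2 returns a layering $P_i$ with $Q(P_i)\le16q$ and $V(P_i)\le K\Phi$. With Lemma 3, this proves (6).

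### 4.2. With incremental checkpoints

Here a linear program suffices. Its variables $d(u,v)\in[0,1]$ satisfy the directed triangle inequality, with $d(v,v)=0$ for every task and $d(v,u)=0$ for every edge $(u,v)$. We minimize $\sum_{(u,v)\in E}c_{uv}d(u,v)$ subject to

$$\sum_{u,v}w_uw_v\max\big(0,\,1-d(u,v)-d(v,u)\big)\le q.\tag{12}$$

Given a layering $P$, set $d(u,v)=1$ if $v$ is in a later layer than $u$, and $d(u,v)=0$ otherwise. The objective is then $V(P)$ and the left side of (12) is $Q(P)$. So the optimum is at most $V_i^*$.

We round with a directed low-diameter decomposition [10, 11], in the form given by Li [12, Theorem 1].

> Given a digraph with polynomially bounded nonnegative integer lengths and a parameter $\Delta$, a randomized polynomial-time algorithm, which succeeds with high probability, deletes each arc of length $x$ with probability $O(x\log n\log\log n/\Delta)$. Any two vertices in the same remaining strongly connected component are within distance $\Delta$ of each other in the original digraph.

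For each edge $(u,v)$, create a forward arc of length $\lfloor8n\,d(u,v)\rfloor$ and a backward arc of length $0$. Take $\Delta=n$. No backward arc is deleted, so the remaining components, in reverse topological order, form a layering $P_i$.

An edge joins different layers only if its forward arc was deleted. Thus the expected volume is $O(\log n\log\log n)V_i^*$, and repetition achieves this bound with high probability.

Two tasks of one layer are joined in each direction by a path of length at most $n$ with fewer than $n$ arcs. Hence $d(u,v),d(v,u)\le2n/(8n)=1/4$. Constraint (12) gives $Q(P_i)\le2q$, which proves (6).

### 4.3. Placing checkpoints and complexity

Apply Proposition 1 with $\gamma=16$ to the layerings (6), and store $N$, $V$ and $Q$ for each $H_i$. Given a platform, compute

$$\mathrm{Cost}(\ell,i)=a_\ell N(H_i)+b_\ell V(H_i)+\lambda_\ell Q(H_i)+\min_{j\ge i}\mathrm{Cost}(\ell-1,j),$$

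starting from $\mathrm{Cost}(-1,\cdot)=0$. In time $O((k+1)(J+1))$, this finds the cheapest schedule whose layerings are among the $H_i$. We then apply the conversion of Theorem 1.

To bound the ratio, take the minimum-cost schedule and the indices $i_\ell$ of (5). In incremental mode, the schedule $(H_{i_\ell})_\ell$ costs $O(K)\Gamma^*$, exactly as in Section 3.4.

In full mode, we can do better by checkpointing less often. Let $s=\lceil\log_2\sqrt K\rceil$ and $j_\ell=\max(0,i_\ell-s)$. Applying Lemma 1 $s$ times, or using $V_0^*=0$, gives $V^*_{j_\ell}\le2^{-s}V(P^\ell)$. Consequently,

$$N(H_{j_\ell})\le2N(P^\ell),\qquad Q(H_{j_\ell})\le24\gamma\sqrt K\,Q(P^\ell),\qquad V(H_{j_\ell})\le64\gamma\sqrt K\,V(P^\ell).$$

The indices $j_\ell$ are nonincreasing, so they define a schedule of cost $O(\sqrt K)\Gamma^*$. Theorem 1 completes the proof of Theorem 3. ∎

## 5. Hardness of approximation

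Although a constant-factor order always exists, finding a constant-factor schedule is hard even for one known platform.

**Theorem 4.** *Consider admissible platforms with one fail-stop level and no silent errors.*

1. *In full mode, assuming the Small Set Expansion hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm returns a schedule within a constant factor of OPT.*
2. *In incremental mode, a polynomial-time algorithm with nondecreasing ratio $\rho(n)$ gives ratio $48\rho(\nu^{O(1)})$ for minimum feedback arc set on $\nu$ vertices.*

By part 2, an asymptotically better ratio in incremental mode would improve the classical $O(\log\nu\log\log\nu)$ bound for feedback arc set [10, 13]. That problem is equivalent in approximability to directed feedback vertex set [13], for which a recent preprint [14] shows that every constant ratio is NP-hard.

*Proof.* Make level $0$ free and error-free. Set $a_1=0$, $b_1=\eta$ and $\lambda_1=\eta\theta$, where $\eta$ is small enough for (1). Then $\Gamma=\eta(V(P^1)+\theta Q(P^1))$. By Theorem 1, a ratio $\rho$ for the overhead gives a ratio $24\rho$ for minimizing $V+\theta Q$.

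Both reductions use the following *test* on an ordered pair of tasks $(x,y)$. Add two tasks $p,z$ of weight $0$, edges $p\to y$ and $x\to z$ of size $0$, and an edge $p\to z$ of size $1$. This creates no cycle. If $x$ is in a later layer than $y$, the edge $p\to z$ is live at every boundary between them, and $p,z$ can be placed so that it is live nowhere else. Otherwise, placing both new tasks in the layer of $x$ makes the test free.

*Part 1.* We use the following consequence of the hypothesis ([15]; see [16, Section 2.4]). There is $c>0$ such that, for every integer $r$ and all sufficiently small $\epsilon>0$, it is NP-hard to distinguish these two cases for a graph with $\nu$ vertices and $e$ edges:

- the vertices split into $r$ equal parts, with at most $2\epsilon e$ edges between parts;
- every set of between $\nu/10$ and $9\nu/10$ vertices has at least $c\sqrt\epsilon\,e$ edges leaving it.

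Take $r$ large, $\epsilon=r^{-4}$ and $\theta=e/r^2$. Create a task of weight $1/\nu$ for each vertex, and tests $(x,y)$ and $(y,x)$ for each edge $xy$.

In the first case, using the parts as layers gives $V+\theta Q\le2r\epsilon e+\theta/r=3\theta/r$. In the second case, any layering has either a boundary of weight in $[1/10,9/10]$, which gives $V\ge c\theta$, or a layer of weight at least $4/5$, which gives $\theta Q\ge16\theta/25$. The gap grows without bound with $r$.

*Part 2.* Take a loopless digraph on $\nu$ vertices whose minimum feedback arc set has size $\varphi\ge1$. Replace each vertex by a chain of $\nu^3$ tasks of weight $1$, joined by edges of size $0$. For each arc $(x,y)$, add a test on the last task of $x$ and the first task of $y$. Let $\theta=\nu^{-4}$.

Order the chains so that only $\varphi$ arcs go backward, and give each unit task its own layer. Then $V+\theta Q\le\varphi+1\le2\varphi$.

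Conversely, given any layering, delete the arcs whose test edge $p\to z$ joins different layers. There are $V$ such arcs. If a cycle remains, the layer index never decreases around it, so a whole chain lies in one layer. In that case $\theta Q\ge\nu^2$, and we delete all the arcs instead. Either way, we obtain a feedback arc set of size at most $V+\theta Q$. ∎

## 6. Related work

### 6.1. Divisible loads and linear workflows

Young [17] and Daly [18] derived the checkpointing period of a divisible load. Benoit et al. [4] obtained its first-order counterpart for any number of levels. For chains, Toueg and Babaoglu [19] solved the single-level problem, and Benoit et al. [3] gave dynamic programs for several levels with verifications. In all these settings the execution order is given.

Our schedules verify only when they checkpoint. Theorem 1 shows that additional verifications can save no more than a constant factor on admissible platforms.

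### 6.2. General workflows

Aupy et al. [20] consider tasks that each use the whole platform. They solve forks, prove NP-completeness for joins, and propose heuristics. Their model can save some task outputs and recompute others on demand, whereas our checkpoints protect all live data. Our guarantees do not cover such selective schedules.

Han et al. [21] map series-parallel workflows onto processors, linearize the tasks of each processor, and then place incremental checkpoints by dynamic programming. A later paper [22] gives heuristics for arbitrary graphs. To our knowledge, these works do not bound the loss caused by the chosen order.

### 6.3. Graph layout and simultaneous optimization

The closest layout problem is the storage-time product, which sums the live data over all instants of a topological order [23]. Rao and Richa [6] approximated it within $O(\log n)$. Charikar et al. [7] and Feige and Lee [8] combined their recursion with [9] to reach $O(\sqrt{\log n}\log\log n)$ for this family of problems. Anand [24] recently approximated the peak storage within $O(\log n)$.

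These objectives take every prefix of the order into account, while a checkpointing schedule pays only for the prefixes it selects. The two-case recursion of Section 4.1.3 comes from [6–8]. The variable measure, its semidefinite constraint (b), and the selection of prefixes by Lemma 2 adapt it to our objective. Section 4.2 is an application of the spreading-metric method [25].

Retaining solutions of geometrically increasing cost, as the anchors do, is a known device in hierarchical approximation [26] and in the simultaneous buy-at-bulk trees of Goel and Post [27]. It gives the incremental case of Proposition 1 almost directly. In full mode, the live data of a coarse boundary may be saved again at many finer ones. This is why Section 3 selects anchors by $V(P_i)/2^i$ and then resamples the boundaries.

## 7. Conclusion

For coordinated checkpoints on admissible platforms, a general workflow can be replaced by a single linear chain at the price of a constant factor in expected overhead. The chain depends only on the workflow and the checkpointing mode. A chain with a polylogarithmic guarantee can be computed once, and then reused when error rates, costs or the number of levels change.

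The constants in our proofs are large, and we have not evaluated the algorithms experimentally. It remains open whether one order can serve full and incremental levels together within a constant factor. Selective checkpointing and the concurrent execution of tasks also lie outside our results.
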